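\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\sf E}}
\newcommand{\Av}{\overline{\sf E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Sb}{\bar{\Sigma}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ricc}{Ricc}
\DeclareMathOperator{\dv}{div}

\title{\bf Clustering of the Optimal Transport Ensemble Filter for Accurately Observed Langevin Signals in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
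\maketitle

\begin{abstract}
Optimal transportation selects a deterministic affine control law for the linear feedback particle filter. This paper determines what that law does to the particles when the drift is nonlinear. Consider a fully observed Langevin signal in $\R^d$ whose potential satisfies a generic nondegeneracy condition, and $N>(d+1)^2$ particles. In the limit of small observation noise, and on a slow time scale, the standardized ensemble follows a gradient flow. From almost every initial ensemble this flow ends in one cluster and $k$ outliers, with $d\le k\le d(d+1)/2$ however large $N$ is. The true posterior is Gaussian in the same limit. Two further results concern stable linear models with a small bounded perturbation of size $\epsilon$. For generic gradient perturbations, under a controllability condition, the ensemble concentrates in time average near finitely many points, uniformly in $N$. For perturbations with nonzero mean divergence, no other deterministic affine law that is exact for the linear model is accurate either. With moment-preserving noise of small intensity $\gamma$, the long-run error is of order $\epsilon/(\epsilon+\gamma)$, up to sampling error.
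\end{abstract}

\section{INTRODUCTION}
A feedback particle filter represents the posterior distribution of a hidden diffusion by $N$ equally weighted particles, which are steered by a control law~\cite{YMM}. For a linear Gaussian model, infinitely many control laws reproduce the posterior. Taghvaei and Mehta~\cite{TM16} singled out one of them by solving an optimal transportation problem at each time step. Their law is affine and uses no artificial noise, which lowers the simulation variance of the mean and the covariance~\cite{TM16,TM21}.

In applications, affine laws are run with a nonlinear drift, under the name of ensemble Kalman filters. Laws that were equivalent for the linear model then behave differently, and one would like to know whether the optimal law is still a good choice. The related question of how optimal transport bears on numerical stability is raised in~\cite{AS}.

The answer comes from the geometry of the optimality condition. The ensembles with a given mean and covariance form a manifold. Optimality means that the control is normal to this manifold, so it does not resist motion along it. Even a weak nonlinearity can therefore change the shape of the ensemble completely. For a Langevin signal this motion turns out to be, on average, a gradient flow, and its stable equilibria can be classified.

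Three results are proved.
\begin{enumerate}
\item Theorem~\ref{thm:main} is the main result. It treats a fully observed Langevin signal with a nondegenerate potential and $N>(d+1)^2$. Let the observation noise tend to zero, and then a slow time to infinity. For almost every initial ensemble, all but at most $d(d+1)/2$ particles coalesce in standardized coordinates. If the time average is taken first, at most $2^d$ clusters remain. The drift need not be close to linear.
\item Theorem~\ref{thm:weak} allows partial observations and is uniform in $N$. For a stable linear model that satisfies a controllability condition, a generic gradient perturbation of vanishing size produces clustering in time average.
\item Theorem~\ref{thm:gauge} covers the whole deterministic family of exact laws in~\cite[Remark~2]{TM16}. For small perturbations of a stable linear model with nonzero mean divergence, each law has a long-run error of order one. The theorem also determines how much noise is needed to remove this error.
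\end{enumerate}

Earlier work falls into two groups. (i)~In data assimilation, deterministic filters have long been seen to split into a cluster and an outlier, and random rotations are used as a remedy~\cite{LH,SO,And,AIBK}. The evidence there consists of experiments and low-dimensional examples. A rigorous sensitivity analysis of a single update appears in~\cite{LBS}. (ii)~Long-time theory is well developed for linear models~\cite{TM21,BDM,HPS}. For the filter of Theorem~\ref{thm:main}, de~Wiljes, Reich and Stannat~\cite{dWRS} prove time-uniform accuracy of the ensemble mean and a finite-time mean-field limit. For near-linear models, Calvello, Monmarch\'e, Stuart and Vaes~\cite{CMSV} bound the distance from a stochastic ensemble filter to the true filter over a finite horizon. None of these works proves what long-time shape a nonlinear drift gives to a multivariate ensemble.

Section~\ref{sec:filter} defines the filter, and Section~\ref{sec:back} recalls three standard facts. Section~\ref{sec:collapse} contains the clustering results, and Section~\ref{sec:gauge} treats the other control laws. The longer proofs are in the Appendix.

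\newP{Notation} An ensemble is a point $x=(x^1,\dots,x^N)$ of $(\R^d)^N$. Vector fields and matrices act on it particle by particle. Write
\[
\langle x,y\rangle=\frac1N\sum_i x^i\cdot y^i,\qquad \|x\|^2=\langle x,x\rangle,\qquad [x,y]=\frac1N\sum_i x^i(y^i)^T .
\]
$W_1$ is the $L^1$-Wasserstein distance and $\nu=\NN(0,I)$. The long-run mean of a process is $\Av[f_t]=\limsup_{T\to\infty}T^{-1}\int_0^T\E f_t\ud t$. The letter $\kappa$ denotes a positive constant that may change from line to line. Throughout, $p=d(d+3)/2$.

\section{The Filter and Its Geometry}\label{sec:filter}
\newP{Filtering problem} The signal and the observation satisfy
\begin{equation}\label{eq:model}
\ud X_t=(AX_t+a(X_t))\ud t+\ud B_t,\qquad \ud Z_t=CX_t\ud t+\ud W_t .
\end{equation}
Here $X_t\in\R^d$, and $a$ is $C^1$ with bounded derivative. The standard Wiener processes $B,W$ and the initial state $X_0\sim\NN(\hat X_0,P_0)$, $P_0\succ0$, are independent. The posterior $\pi_t$ is the law of $X_t$ given $\mathcal Z_t=\sigma(Z_s;s\le t)$.

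\newP{Ensemble filter} Let $m_t=N^{-1}\sum_iS^i_t$, $e^i_t=S^i_t-m_t$ and $\Sigma_t=[e_t,e_t]$. The particles solve
\begin{equation}\label{eq:filter}
\ud S^i_t=\big(Am_t+a(S^i_t)+G_te^i_t\big)\ud t+\Sigma_tC^T(\ud Z_t-Cm_t\ud t),
\end{equation}
where
\begin{equation}\label{eq:G}
G_t\Sigma_t+\Sigma_tG_t^T=\Ricc(\Sigma_t),\qquad \Ricc(\Sigma):=A\Sigma+\Sigma A^T+I-\Sigma C^TC\Sigma .
\end{equation}
Following~\cite{AS}, a \emph{gauge} is a choice of solution of~\eqref{eq:G}. It may be any locally Lipschitz function of the ensemble. The \emph{optimal transport filter} uses the unique symmetric solution. For $a=0$ it is the finite-$N$ form of the sde in~\cite[Prop.~3]{TM16}. For $a\ne0$ it is an ensemble Kalman--Bucy filter. It should not be confused with the exact nonlinear feedback particle filter, whose gain depends on the position.

The initial ensemble is fixed, with $\Sigma_0\succ0$. Random initial ensembles independent of $(X_0,B,W)$ are covered by conditioning. The empirical measure of $S_t$ is denoted by $\pi^N_t$. With $\hat a_t=N^{-1}\sum_ia(S^i_t)$, every gauge gives
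\begin{equation}\label{eq:moments}
\begin{aligned}
\ud m_t&=(Am_t+\hat a_t)\ud t+\Sigma_tC^T(\ud Z_t-Cm_t\ud t),\\
\dot\Sigma_t&=\Ricc(\Sigma_t)+Q_t,\qquad Q_t=[a(S_t),e_t]+[e_t,a(S_t)].
\end{aligned}
\end{equation}
For a unit vector $v$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Q}
|v\cdot Q_tv|\le\kappa\,(v\cdot\Sigma_tv)^{1/2}(\tr\Sigma_t)^{1/2}.
\end{equation}
Thus $\Sigma_t$ is bounded on bounded time intervals, and its smallest eigenvalue increases when it is near zero. The equation for $m_t$ has linear growth. Hence~\eqref{eq:filter} has a unique global solution, and $\Sigma_t\succ0$.

\newP{Shape manifold} For $\Sigma\succ0$, let
\[
\MM_\Sigma=\Big\{x:\ \sum_ix^i=0,\ [x,x]=\Sigma\Big\}.
\]
This is a compact analytic manifold of codimension $p$. A vector $w$ is tangent at $x$ when $\sum_iw^i=0$ and $[w,x]+[x,w]=0$. The normal vectors are $(\alpha+Hx^i)_i$ with $\alpha\in\R^d$ and $H$ symmetric. The orthogonal projection onto the tangent space is
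\begin{equation}\label{eq:Pi}
(\Pi_xw)^i=w^i-\alpha-Hx^i,\qquad \alpha=\frac1N\sum_jw^j,\qquad H\Sigma+\Sigma H=[w,x]+[x,w].
\end{equation}
In particular, $\|\Pi_xw-\Pi_{x'}w\|\le\kappa\|w\|\,\|x-x'\|$ with $\kappa$ independent of $N$. The term $G_te_t$ is normal to $\MM_{\Sigma_t}$ exactly when $G_t$ is symmetric.

\section{Background on Gradient Flows and Zero Sets}\label{sec:back}
\newP{Fact 1} Every trajectory of the ascending gradient flow of an analytic function on a compact analytic Riemannian manifold converges to a critical point~\cite{Loj}. For almost every initial point, the Hessian at the limit is negative semidefinite. The second statement is the avoidance theorem for unstable fixed points~\cite{Lee}, applied to the time-one map.

\newP{Fact 2 (B\'ezout)} Suppose the leading forms of $d$ quadratic polynomials in $d$ variables have no common zero in $\mathbb C^d\setminus\{0\}$. Then the polynomials have at most $2^d$ common zeros.

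\newP{Fact 3 (Gabrielov; see~\cite[Thm.~3.14]{BM})} Let $f:\R^d\times\R^p\to\R^d$ be real analytic, and let $\mathcal Q\subset\R^d$ and $\mathcal K\subset\R^p$ be compact cubes. The number of connected components of $\{z\in\mathcal Q:f(z,\lambda)=0\}$ is bounded over $\lambda\in\mathcal K$.

\section{Clustering of the Optimal Transport Filter}\label{sec:collapse}
\subsection{The limiting flow}
For a function $\Phi$ on $\R^d$, the ascending gradient flow of $\mathcal E(x)=N^{-1}\sum_i\Phi(x^i)$ on $\MM_I$ is
\begin{equation}\label{eq:flow}
\frac{\ud x}{\ud\tau}=\Pi_x\nabla\Phi(x).
\end{equation}

\begin{proposition}\label{prop:flow}
Let $\Phi$ be a homogeneous cubic with $\nabla\Phi(z)\neq0$ for all $z\in\R^d\setminus\{0\}$, and let $N>(d+1)^2$. For almost every initial point, the flow~\eqref{eq:flow} converges to an ensemble in which $N-k$ particles coincide and the others occupy $k$ further distinct points, where
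\[
d\le k\le d(d+1)/2 .
\]
\end{proposition}
\begin{proof}
By Fact~1, it suffices to consider a critical point $x$ of $\mathcal E$ with negative semidefinite Hessian. There are $\alpha$ and a symmetric $H$ such that every $x^i$ is a critical point of
\[
L(z)=\Phi(z)-\alpha\cdot z-\tfrac12z\cdot Hz .
\]
The second order condition reads
\begin{equation}\label{eq:second}
\sum_iw^i\cdot D^2L(x^i)w^i\le0\qquad\text{for all tangent }w .
\end{equation}
Let $y$ and $y+v$ be critical points of $L$. The Taylor expansions of the quadratic map $\nabla L$ about these two points give
\begin{equation}\label{eq:two}
-D^2L(y)v=\nabla\Phi(v)=D^2L(y+v)v .
\end{equation}

\emph{There is one cluster.} Call $i$ an outlier if $D^2L(x^i)$ has a positive eigenvalue, and let $k$ be the number of outliers. The form in~\eqref{eq:second} is positive definite on a $k$-dimensional subspace of $(\R^d)^N$. The tangent space has codimension $p$, so $k\le p<N$.

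Suppose both Hessians in~\eqref{eq:two} are negative semidefinite. Taking the inner product with $v$ gives $v\cdot D^2L(y)v=0$. Then $D^2L(y)v=0$, so $\nabla\Phi(v)=0$ and $v=0$. All non-outliers therefore sit at one point $z$.

\emph{The outliers are distinct.} Suppose two outliers $i,j$ coincide. Take $w^i=-w^j$ to be an eigenvector with positive eigenvalue, and all other components zero. This vector is tangent and violates~\eqref{eq:second}. Moreover, $[x,x]=I$ forces the $k+1$ positions to span $\R^d$ affinely, so $k\ge d$.

\emph{The upper bound.} Put $\Lambda=-D^2L(z)\succeq0$, and $v_j=x^j-z$ for each outlier $j$. By~\eqref{eq:two}, $\Lambda v_j=\nabla\Phi(v_j)\ne0$ and
\[
h_j:=v_j\cdot D^2L(x^j)v_j=v_j\cdot\Lambda v_j>0 .
\]
Let $q=d(d+1)/2$ and suppose $k>q$. Then there is a nonzero vector $(s_j)$, with at most $q+1$ nonzero entries, such that $\sum_js_jv_jv_j^T=0$. Put $u=\sum_js_jv_j$. Define $w^j=s_jv_j$ for the outliers and $w^i=-u/(N-k)$ for the other particles. Then $\sum_iw^i=0$ and
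\[
\sum_iw^i(x^i)^T=\sum_iw^i(x^i-z)^T=\sum_js_jv_jv_j^T=0,
\]
so $w$ is tangent. By the Cauchy--Schwarz inequality, $u\cdot\Lambda u\le(q+1)\sum_js_j^2h_j$. Consequently
\[
\sum_iw^i\cdot D^2L(x^i)w^i=\sum_js_j^2h_j-\frac{u\cdot\Lambda u}{N-k}\ge\Big(1-\frac{q+1}{N-k}\Big)\sum_js_j^2h_j .
\]
The right side is positive because $N-k>(d+1)^2-p=q+1$. This contradicts~\eqref{eq:second}.
\end{proof}

The use of a linear dependence among rank-one matrices goes back to Davies' bound on the number of outcomes of an optimal quantum measurement~\cite{Dav}.

\subsection{Accurate observations}
\newP{Assumption 1} $A=0$, $C=cI$ with $c>0$, and $a=\nabla U$. The potential $U$ is $C^4$ with bounded derivatives of orders two to four, and $x\cdot\nabla U(x)\le\lambda^{-1}-\lambda|x|^2$ for some $\lambda>0$.

\medskip
Large $c$ means small observation noise. Here $G_t=\frac12(\Sigma_t^{-1}-c^2\Sigma_t)$, and~\eqref{eq:filter} is the filter of~\cite{dWRS}, with $1/N$ in place of $1/(N-1)$ in the covariance. The signal has the invariant law $\mu\propto e^{2U}$. Define the mean cubic form and the standardized ensemble by
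\[
\Phi(z)=\frac16\int D^3U(y)[z,z,z]\,\mu(\mathrm dy),\qquad \eta_t=\Sigma_t^{-1/2}e_t\in\MM_I .
\]

\begin{theorem}[One cluster and few outliers]\label{thm:main}
Consider the optimal transport filter under Assumption~1. Fix $N>(d+1)^2$ and the initial ensemble.
\begin{enumerate}
\item[(i)] As $c\to\infty$, $\eta_{\tau\sqrt c}$ converges in probability, uniformly for bounded $\tau$, to the solution $x(\tau)$ of~\eqref{eq:flow} with $x(0)=\eta_0$.

Suppose $\nabla\Phi$ has no zero in $\R^d\setminus\{0\}$. Then, for Lebesgue almost every initial ensemble, $\lim_{\tau\to\infty}x(\tau)$ consists of $N-k$ coincident particles and $k$ distinct outliers, with $d\le k\le d(d+1)/2$.
\item[(ii)] Suppose $\nabla\Phi$ has no zero in $\mathbb C^d\setminus\{0\}$. Let $\mathcal C$ be the set of ensembles that occupy at most $2^d$ points. Then
\[
\lim_{c\to\infty}\Av[\operatorname{dist}(\eta_t,\mathcal C)]=0 .
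\]
\item[(iii)] Let $\tilde\pi_t$ be the image of the posterior under the same standardization $y\mapsto\Sigma_t^{-1/2}(y-m_t)$. Then $\sup_{t\ge1}\E W_1(\tilde\pi_t,\nu)=O(c^{-1/2})$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~B.

\begin{remark}[More particles do not help]
By (iii), the filter finds the correct location and scale of the posterior. Its shape is wrong. In the limit in (i), the norms of the outliers sum to at most $\sqrt{kNd}$. Since the mean is zero, $N^{-1}\sum_i|x^i|\le2\sqrt{kd/N}$. As $N\to\infty$, the limiting empirical measure therefore tends in $W_1$ to a Dirac mass, although its covariance is $I$.
\end{remark}

\begin{remark}[The hypotheses on $\Phi$ are generic]
Both hypotheses hold when the discriminant of $\Phi$ is nonzero. This is so for $U_1(x)=\sum_l(-x_l^2/2+s\sin x_l)$ with small $s\neq0$, where $\Phi$ is a nonzero multiple of $\sum_lz_l^3$. Let $U$ be any potential in Assumption~1. The discriminant for $(1-\theta)U+\theta U_1$ is continuous for $\theta\in[0,1]$ and analytic for $\theta\in(0,1)$, so it vanishes for at most countably many $\theta$. Even potentials have $\Phi=0$ and are excluded.
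\end{remark}

\begin{remark}
In the experiments of~\cite{AIBK}, clustering is intermittent. Theorem~\ref{thm:main} allows $D^3U(X_t)$ to change sign. With accurate observations only its mean matters, and (ii) shows that clustering is then present most of the time.
\end{remark}

\subsection{Weak nonlinearity}
\newP{Assumption 2} $A$ is Hurwitz and $a=\epsilon b$, where $b$ is $C^1$ and both $b$ and $Db$ are bounded.

\medskip
Let $\Sb\succ0$ solve $\Ricc(\Sb)=0$, and let $P$ solve $AP+PA^T+I=0$. Then $\Gamma=P-\Sb$ is the stationary covariance of the Kalman estimate for $\epsilon=0$. It is positive definite exactly when $(A,\Sb C^T)$ is controllable. This does not require full observation.

Let $\mathcal B$ be the Banach space of gradient fields $b$ as in Assumption~2, with the norm $\sup|b|+\sup|Db|$. Let $u_{k,r}(x)$ be the smallest fraction of the particles of $x$ that can be left outside a union of $k$ balls of radius $r$.

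\begin{theorem}[Clustering uniformly in $N$]\label{thm:weak}
Consider the optimal transport filter under Assumption~2, with $\Gamma\succ0$. For every $b$ in a dense $G_\delta$ subset of $\mathcal B$ and every $\theta>0$, there is an integer $k$ such that
\[
\limsup_{\epsilon\downarrow0}\ \sup_{N>d}\ \sup_{S_0}\ \Av[u_{k,r}(S_t)]\le\theta\qquad\text{for every }r>0 .
\]
\end{theorem}
The proof is in Appendix~C. The point is that $k$ does not depend on $r$. By contrast, the posterior is within $O(\epsilon)$ of a Gaussian (Lemma~\ref{lem:weak}), and this Gaussian gives mass $O(kr^d)$ to any $k$ such balls.

\section{Other Control Laws}\label{sec:gauge}
There are two natural attempts at a repair. One is to use the skew-symmetric freedom in~\eqref{eq:G}. The other is to put some noise back. To treat both, add to the right side of~\eqref{eq:filter} the term
\begin{equation}\label{eq:noise}
\sqrt\gamma\,\Sigma_t^{1/2}\sum_j\Xi_{ij}\ud B^j_t-\frac\gamma2\Big(1-\frac{d+1}N\Big)e^i_t\ud t,\qquad
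\Xi_{ij}=\delta_{ij}-\frac{1+e^i_t\cdot\Sigma_t^{-1}e^j_t}N ,
\end{equation}
where $B^1,\dots,B^N$ are new independent standard Wiener processes. This is a continuous-time version of second order exact sampling~\cite{Pham} and of mean-preserving random rotations~\cite{SO}.

The matrix $\Xi$ is the orthogonal projection of $\R^N$ whose kernel is spanned by the constants and the $d$ coordinates of $e_t$. So the martingale part of~\eqref{eq:noise} drops out of the equations for $m_t$ and $\Sigma_t$. Since $\tr\Xi=N-d-1$, its It\^o correction cancels the drift in~\eqref{eq:noise}. Equations~\eqref{eq:moments}, and hence well-posedness, are unchanged. In particular, for $a=0$ this noise adds no simulation variance to $m_t$ or $\Sigma_t$.

Let $w_N$ be the expected $W_1$ distance between $\nu$ and the empirical measure of $N$ independent samples from $\nu$.

\begin{theorem}[Long-run error for every gauge]\label{thm:gauge}
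Let Assumption~2 hold, and suppose $\E[\dv b(\zeta)]\neq0$ for $\zeta\sim\NN(0,P)$. The field $b$ need not be a gradient. There are $\epsilon_0,\kappa>0$, depending only on $(A,C,b)$, such that
\[
\frac1\kappa\,\frac{\epsilon}{\epsilon+\gamma}\ \le\ \Av[W_1(\pi^N_t,\pi_t)]\ \le\ \limsup_{t\to\infty}\E W_1(\pi^N_t,\pi_t)\ \le\ \kappa\Big(\frac{\epsilon}{\epsilon+\gamma}+w_N\Big)
\]
for all $\epsilon\in(0,\epsilon_0]$, $\gamma\in[0,\epsilon_0]$ and $N>d$, every gauge and every initial ensemble.
\end{theorem}
The proof is in Appendix~D.

\begin{remark}
For $\gamma=0$ the lower bound does not depend on $\epsilon$ or $N$. Thus a near-linear accuracy bound of the kind proved in~\cite{CMSV} cannot hold uniformly in time for any of these deterministic filters. In the range of the theorem, the error vanishes as $\epsilon\to0$ and $N\to\infty$ if and only if $\gamma/\epsilon\to\infty$.
\end{remark}

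\section{Conclusion}
The optimal transport control corrects the mean and the covariance and leaves the shape of the ensemble free. For accurately observed Langevin signals with a nondegenerate potential, the limiting shape dynamics end in one cluster and a number of outliers bounded in terms of the dimension alone.

The clustering results are asymptotic, and exact coalescence at a fixed $c$ or $\epsilon$ is not claimed. The single cluster is obtained on the time scale $\sqrt c$. Over unbounded times only the bound $2^d$ is proved. The shape of the ensemble for even potentials and for non-gradient drifts remains open, as does the sharpness of $d(d+1)/2$ for general $d$.

\section*{APPENDIX}
\setcounter{subsection}{0}
\subsection{Two lemmas}
Under either assumption, $\Ricc(\Sb)=0$ has a unique solution $\Sb\succ0$, and $F=A-\Sb C^TC$ is Hurwitz. Define the linear estimate, started at the prior mean, by
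\[
\ud\hat X_t=A\hat X_t\ud t+\Sb C^T(\ud Z_t-C\hat X_t\ud t).
\]
Its error $\tilde X=X-\hat X$ satisfies
\begin{equation}\label{eq:err}
\ud\tilde X_t=(F\tilde X_t+a(X_t))\ud t+\ud B_t-\Sb C^T\ud W_t .
\end{equation}
The first lemma compares the posterior with a Gaussian. It combines Stein's method with Bismut's integration by parts. Integration by parts on path space was used for small-noise filtering by Picard~\cite{Pic}.

\begin{lemma}\label{lem:post}
Fix $t$, and let $K_s=e^{F^T(t-s)}\Sb^{-1}$ and $J_s=\Sb K_s$. Then $\E W_1(\pi_t,\NN(\hat X_t,\Sb))\le|\Sb|\,\E|\mathcal R_t|$, where
\[
\mathcal R_t=(K_0^T-J_0^TP_0^{-1})\tilde X_0+\int_0^tK_s^Ta(X_s)\ud s+\int_0^t(Da(X_s)J_s)^T\ud B_s .
\]
\end{lemma}
\begin{proof}
The Riccati equation gives $\dot J=AJ+K$, and $J_t=I$. For $v\in\R^d$, the pair $(X+Jv,Z)$ solves~\eqref{eq:model} with initial state $X_0+J_0v$ and noises
\[
\ud B_s+\big(K_sv-a(X_s+J_sv)+a(X_s)\big)\ud s,\qquad \ud W_s-CJ_sv\ud s .
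\]
The added drifts are bounded by a constant times $|v|$. By Girsanov's theorem, the shifted pair has the law of $(X,Z)$ after a change of measure. Differentiate this identity at $v=0$. For $f\in C^1_b$ it follows that $\E[\nabla f(X_t)|\mathcal Z_t]=\E[f(X_t)\mathcal I|\mathcal Z_t]$, where
\[
\mathcal I=J_0^TP_0^{-1}\tilde X_0+\int_0^t(K_s-Da(X_s)J_s)^T\ud B_s-\int_0^t(CJ_s)^T\ud W_s .
\]
By~\eqref{eq:err}, $\ud(K^T\tilde X)=K^T(a\ud s+\ud B)-(CJ)^T\ud W$. Therefore $\mathcal I=\Sb^{-1}\tilde X_t-\mathcal R_t$. Using a countable dense subset of $C_c^1$ and a cutoff, one obtains almost surely, for all vector fields $u\in C^1_b$ at once,
\[
\int\big((y-\hat X_t)\cdot u(y)-\dv(\Sb u)(y)\big)\,\pi_t(\mathrm dy)=\E[\Sb u(X_t)\cdot\mathcal R_t\,|\,\mathcal Z_t].
\]
Let $\phi$ be smooth and $1$-Lipschitz with bounded second derivatives. Take $u=\int_0^\infty e^{-s}O_s\nabla\phi\ud s$, where $O_s$ is the unit-rate Ornstein--Uhlenbeck semigroup of $\NN(\hat X_t,\Sb)$. Then $|u|\le1$, and the integrand on the left is $\phi$ minus its Gaussian mean. Take the supremum over $\phi$ and then the expectation.
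\end{proof}

The second lemma is a long-time form of the averaging principle; cf.~\cite[Ch.~7]{FW}.

\begin{lemma}\label{lem:avg}
Let $Y$ be a Markov process for the underlying filtration. Suppose its transition laws ${\sf P}_s(y,\cdot)$ converge to $\mu$ in total variation for every $y$. Let $\beta(y,\cdot)$ be vector fields with $\int\beta(y,\cdot)\mu(\mathrm dy)=\nabla\Phi$. Suppose the maps $x\mapsto\beta(y,x)$ are bounded by $\kappa_0$ and $\kappa_0$-Lipschitz on $(\MM_\Sigma,\|\cdot\|)$. Let $0<\delta\le1$, and let $\eta_t\in\MM_\Sigma$ be an adapted process such that, for all large $t$,
\begin{equation}\label{eq:slow}
\dot\eta_t=\delta\,\Pi_{\eta_t}\beta(Y_t,\eta_t)+r_t,\qquad \E\|r_t\|\le\kappa_0\delta^2 .
\end{equation}
Then $\Av[\|\Pi_{\eta_t}\nabla\Phi(\eta_t)\|^2]\le\omega(\delta)$, where $\omega(\delta)\to0$ as $\delta\to0$. The function $\omega$ depends only on $\kappa_0$, $\Sigma$ and ${\sf P}$.
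\end{lemma}
\begin{proof}
The function $\Psi(y,x)=\langle\Pi_x\nabla\Phi(x),\beta(y,x)\rangle$ is bounded and Lipschitz in $x$, with constants depending only on $\kappa_0$ and $\Sigma$. Its $\mu$-mean is $\|\Pi_x\nabla\Phi(x)\|^2$. One has
\[
\frac{\ud}{\ud t}\mathcal E(\eta_t)=\delta\Psi(Y_t,\eta_t)+\langle\nabla\Phi(\eta_t),r_t\rangle .
\]
Since $\mathcal E$ is bounded on $\MM_\Sigma$, this gives $\Av[\Psi(Y_t,\eta_t)]\le\kappa\delta$.

Fix $s>0$. For large $t$, replacing $\eta_t$ by $\eta_{t-s}$ changes $\E\Psi(Y_t,\eta_t)$ by at most $\kappa\delta s$. Now condition on the past at time $t-s$. The law of $Y_{t-s}$ tends to $\mu$ in total variation, so
\[
\Av[\|\Pi_{\eta_t}\nabla\Phi(\eta_t)\|^2]\le\kappa\Big(\delta+\delta s+\int\|{\sf P}_s(y,\cdot)-\mu\|_{TV}\,\mu(\mathrm dy)\Big).
\]
Choose $s=\delta^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Put $\delta=c^{-1/2}$, with $c$ large. Constants may depend on $U$, $N$, the prior and the initial ensemble, but not on $c$ or $t$. The signal does not depend on $c$, and $\sup_t\E|X_t|^2<\infty$. It is a positive recurrent nondegenerate diffusion. Hence its transition laws converge to $\mu$ in total variation, and the ergodic theorem holds from every initial law~\cite[Ch.~4]{Kha}.

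\newP{Step 1, the covariance} Let $\lambda_+$ and $\lambda_-$ be the largest and smallest eigenvalues of $\Sigma_t$. By~\eqref{eq:moments} and~\eqref{eq:Q}, for almost every $t$,
\begin{equation}\label{eq:eig}
|\dot\lambda_\pm-1+c^2\lambda_\pm^2|\le\kappa\sqrt{\lambda_\pm\lambda_+}.
\end{equation}
Thus $\ell=c\lambda_+$ satisfies $\dot\ell\le c(1-\ell^2)+\kappa\ell$. The positive root of the right side is $\ell_1=1+O(\delta^2)$, and $\dot\ell\le-c(\ell-\ell_1)$ when $\ell>\ell_1$. Hence $c\lambda_+\le\ell_1+\kappa ce^{-ct}$, which is $1+O(\delta^2)$ for $t\ge\delta$. For such $t$, $\ell=c\lambda_-$ satisfies $\dot\ell\ge c(1-\ell)-\kappa$ when $\ell\le1$. It follows that
\begin{equation}\label{eq:R}
R_t:=c\Sigma_t=I+O(\delta^2)\qquad\text{for }t\ge2\delta .
\end{equation}
Also, \eqref{eq:eig} gives $\frac{\ud}{\ud t}\log(\lambda_+/\lambda_-)\le\kappa(1+\sqrt{\lambda_+/\lambda_-})$. So $\lambda_+/\lambda_-$ is bounded on $[0,3\delta]$. All these bounds are deterministic.

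\newP{Step 2, the mean} The error $\Delta=m-X$ satisfies
\[
\ud\Delta=(\hat a-a(X)-cR\Delta)\ud t+R\ud W-\ud B,\qquad |\hat a-a(X)|\le\kappa(|\Delta|+\lambda_+^{1/2}).
\]
By It\^o's formula, $\frac{\ud}{\ud t}\E|\Delta|^2$ is at most $\kappa(\E|\Delta|^2+c^2)$ for $t\le2\delta$, and at most $\kappa-c\,\E|\Delta|^2$ afterwards. Hence
\begin{equation}\label{eq:mean}
\E|m_t-X_t|^2\le\kappa\delta^2\qquad\text{for }t\ge3\delta .
\end{equation}

\newP{Step 3, the shape} One has $\dot e=Ge+a(S)-\hat a$ and $\dot\Sigma=2G\Sigma+Q$. Since $G$ commutes with $\Sigma$, the derivative of $\Sigma\mapsto\Sigma^{-1/2}$ in the direction $2G\Sigma$ is $-G\Sigma^{-1/2}$. Let $V$ be its derivative in the direction $Q$. This matrix is symmetric, and $|V|\le\kappa\lambda_+\lambda_-^{-3/2}$. The terms that contain $G$ cancel, leaving
\[
\dot\eta^i=\Sigma^{-1/2}(a(S^i)-\hat a)+V\Sigma^{1/2}\eta^i .
\]
Thus $\|\dot\eta\|\le\kappa(\lambda_+/\lambda_-)^{3/2}$, and $\|\eta_t-\eta_0\|\le\kappa\delta$ for $t\le3\delta$.

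For $t\ge3\delta$, \eqref{eq:R} gives $\Sigma^{1/2}=\delta(I+O(\delta^2))$. Put $\beta(y,z)=\frac12D^2a(y)[z,z]$, whose $\mu$-mean in $y$ is $\nabla\Phi(z)$. Expand $a$ about $m$, using $|\eta^i|^2\le Nd$:
\[
\dot\eta^i=\Sigma^{-1/2}(a(m)-\hat a)+\big(D^2U(m)+\delta V\big)\eta^i+\delta\beta(m,\eta^i)+O(\delta^2).
\]
The first two terms are normal to $\MM_I$, while $\dot\eta$ is tangent. Apply $\Pi_\eta$. This shows that $\|\dot\eta\|\le\kappa\delta$. Together with~\eqref{eq:mean}, it also gives~\eqref{eq:slow} with $Y=X$, for all $t\ge3\delta$.

\newP{Step 4, proof of (i)} Write $\Pi_x(\beta(y,x)-\nabla\Phi(x))$ as a finite sum $\sum_l\theta_l(y)v_l(x)$. Here the $v_l$ are smooth on $\MM_I$, and the $\theta_l$ are bounded with zero $\mu$-mean. By the ergodic theorem, $\Theta_l(t)=\int_0^t\theta_l(X_s)\ud s=o(t)$ almost surely. Integration by parts and $\|\dot\eta\|\le\kappa\delta$ give, for $3\delta\le t\le\tau/\delta$,
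\[
\Big\|\delta\int_{3\delta}^t\theta_l(X_s)v_l(\eta_s)\ud s\Big\|\le\kappa(1+\tau)\,\delta\sup_{s\le\tau/\delta}|\Theta_l(s)| .
\]
The right side tends to zero almost surely. Also $\E\int_{3\delta}^{\tau/\delta}\|r_s\|\ud s\le\kappa\tau\delta$. By Gr\"onwall's inequality, $\sup_{t\le\tau/\delta}\|\eta_t-x(\delta t)\|\to0$ in probability.

The map $S_0\mapsto(m_0,\Sigma_0,\eta_0)$ is a diffeomorphism onto $\R^d\times\{\Sigma\succ0\}\times\MM_I$. So the exceptional set in Proposition~\ref{prop:flow} corresponds to a null set of initial ensembles. This proves (i).

\newP{Step 5, proof of (ii)} If $\Pi_x\nabla\Phi(x)=0$, then all the $x^i$ solve one system $\nabla\Phi(z)=\alpha+Hz$. By Fact~2, $x\in\mathcal C$. By compactness, for each $r>0$ there is $\kappa_r$ such that
\[
\operatorname{dist}(x,\mathcal C)\le r+\kappa_r\|\Pi_x\nabla\Phi(x)\|^2\qquad\text{on }\MM_I .
\]
Apply Lemma~\ref{lem:avg}, and let $c\to\infty$ and then $r\to0$.

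\newP{Step 6, proof of (iii)} Here $\Sb=\delta^2I$, $J_s=e^{-c(t-s)}I$ and $K_s=cJ_s$. So $\E|\mathcal R_t|\le\kappa$ for $t\ge1$, and Lemma~\ref{lem:post} gives $\E W_1(\pi_t,\NN(\hat X_t,\delta^2I))\le\kappa\delta^2$. Next,
\[
\ud(m-\hat X)=\big(\hat a-c(m-\hat X)\big)\ud t+(R-I)(\ud W-c\Delta\ud t).
\]
By~\eqref{eq:err} and~\eqref{eq:mean}, $\E|m-\hat X|\le\kappa$ at time $3\delta$, and $\E|\hat a_t|\le\kappa$ from then on. Variation of constants, with~\eqref{eq:R} and~\eqref{eq:mean}, gives $\E|m_t-\hat X_t|\le\kappa\delta^2$ for $t\ge1$. Hence $\E W_1(\pi_t,\NN(m_t,\Sigma_t))\le\kappa\delta^2$. Standardization multiplies distances by at most $2/\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}
From here on, constants depend only on $(A,C,b)$, and $\epsilon$ is small. Let $(X^0,\hat X^0)$ be the pair $(X,\hat X)$ for $\epsilon=0$, with the same initial data and noises. It solves a stable linear sde. In its stationary law, $\hat X^0$ and $X^0-\hat X^0$ are independent centered Gaussians with covariances $\Gamma$ and $\Sb$. Put
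\[
\bar b(z)=\E\,b(z+\chi),\qquad \chi\sim\NN(0,\Gamma).
\]

\begin{lemma}\label{lem:weak}
Let Assumption~2 hold, with any gauge and any $\gamma\ge0$. For all $t$ beyond a deterministic time, which may depend on $\epsilon$ and the initial data,
\[
|\Sigma_t-\Sb|\le\kappa\epsilon,\qquad \E|m_t-\hat X^0_t|\le\kappa\epsilon,\qquad \E W_1(\pi_t,\NN(m_t,\Sigma_t))\le\kappa\epsilon .
\]
\end{lemma}
\begin{proof}
Since $b$ is bounded, $\pm Q_t\preceq\kappa\epsilon(I+\Sigma_t)$. By the comparison theorem for Riccati equations, $\Sigma_t$ lies between the solutions of $\dot\Sigma=\Ricc(\Sigma)\pm\kappa\epsilon(I+\Sigma)$ that start at $\Sigma_0$. These are Kalman--Bucy Riccati equations with Hurwitz drift and nondegenerate noise. They converge to their stabilizing equilibria, which are $\Sb+O(\epsilon)$ by the implicit function theorem.

The difference $\Delta=m-\hat X$ satisfies
\[
\ud\Delta=(F\Delta+\hat a)\ud t+(\Sigma-\Sb)C^T\big(C(\tilde X-\Delta)\ud t+\ud W\big).
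\]
Here $|\hat a|\le\kappa\epsilon$, and $\E|\tilde X_t|^2\le\kappa$ for large $t$ by~\eqref{eq:err}. A quadratic Lyapunov function for $F$ gives $\limsup_t\E|\Delta_t|^2\le\kappa\epsilon^2$. The pair $(X-X^0,\hat X-\hat X^0)$ solves a stable linear ode with forcing $O(\epsilon)$, so it is $O(\epsilon)$. This proves the second bound.

Finally, $|K_s|+|J_s|$ decays exponentially in $t-s$, so $\limsup_t\E|\mathcal R_t|\le\kappa\epsilon$. Lemma~\ref{lem:post} and the bounds on $\Delta_t$ and $\Sigma_t$ give the third bound.
\end{proof}

\newP{Step 1, averaging} Let $T_t=\Sb^{1/2}(\Sb^{1/2}\Sigma_t\Sb^{1/2})^{-1/2}\Sb^{1/2}$. This is the symmetric matrix of the optimal map from $\NN(0,\Sigma_t)$ to $\NN(0,\Sb)$, as in~\cite[Prop.~1]{TM16}. Put $\eta_t=T_te_t\in\MM_{\Sb}$. For large $t$, Lemma~\ref{lem:weak} shows that $T_t-I$, $G_t$, $\dot\Sigma_t$ and $\dot T_t$ are all $O(\epsilon)$. Hence
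\[
\dot\eta=(\dot T+TG)T^{-1}\eta+T(\epsilon b(S)-\hat a)=(\dot T+G)\eta-\hat a+\epsilon b(m+\eta)+O(\epsilon^2),
\]
where the remainder is measured in $\|\cdot\|$. The matrix $\dot T+G$ is symmetric, so $\Pi_\eta$ removes the first two terms.

By Lemma~\ref{lem:weak}, \eqref{eq:slow} holds with $\delta=\epsilon$, $Y=(X^0,\hat X^0)$ and $\beta(Y,z)=b(\hat X^0+z)$. Since $\Gamma\succ0$, the Gaussian transition laws of $Y$ converge in total variation. The mean field $\bar b$ is a gradient. By Lemma~\ref{lem:avg} and~\eqref{eq:Pi},
\begin{equation}\label{eq:resid}
\Av\Big[\frac1N\sum_i|\bar b(\eta^i_t)-\alpha_t-H_t\eta^i_t|^2\Big]\le\omega(\epsilon),
\end{equation}
uniformly in $N$ and $S_0$. Here $(\alpha_t,H_t)$ lies in a fixed compact cube $\mathcal K\subset\R^p$.

\newP{Step 2, genericity} Call $b\in\mathcal B$ good if $\{z:\bar b(z)=\alpha+Hz\}$ is totally disconnected for all $\alpha$ and all symmetric $H$. A connected set with more than one point projects onto a nontrivial interval in some coordinate. So if $b$ is not good, there are an index $l$, distinct rationals $s_0,\dots,s_p$ and an integer $n$ for which the system
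\begin{equation}\label{eq:over}
\bar b(z_j)=\alpha+Hz_j,\qquad (z_j)_l=s_j,\qquad j=0,\dots,p,
\end{equation}
has a solution with $|z_j|,|\alpha|,|H|\le n$. For fixed $(l,s,n)$, the set of such $b$ is closed, by compactness. It remains to show that this set has empty interior.

For distinct $z_0,\dots,z_p$, consider the linear map $\psi\mapsto(\overline{\nabla\psi}(z_j))_j$ from $C_c^\infty$ to $(\R^d)^{p+1}$, where the bar denotes the same Gaussian average. This map is onto. Indeed, if $(u_j)$ annihilates its range, the Fourier transform gives $\sum_j(u_j\cdot\xi)e^{i\xi\cdot z_j}=0$ for all $\xi$, and so all $u_j$ vanish.

By compactness, one finite-dimensional space $\mathcal W$ of fields $\nabla\psi$ gives surjectivity for all $(z_j)$ in a neighborhood of the admissible ones. In that neighborhood, the solutions $(w,(z_j),\alpha,H)$ of~\eqref{eq:over} for $b+w$, with $w\in\mathcal W$, form a manifold of dimension
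\[
\dim\mathcal W+(p+1)(d-1)+p-(p+1)d=\dim\mathcal W-1 .
\]
Its projection to $\mathcal W$ is a null set. So the closed set above has empty interior. By Baire's theorem, the good fields contain a dense $G_\delta$ set.

\newP{Step 3, covering} Let $b$ be good. By Chebyshev's inequality, there is a compact cube $\mathcal Q$ that contains all but a fraction $\theta$ of every ensemble in $\MM_{\Sb}$, for all $N$. The field $\bar b$ is analytic because $\Gamma\succ0$. By Fact~3, there is $k$ such that $\bar b(z)-\alpha-Hz$ has at most $k$ zeros in $\mathcal Q$ for all $(\alpha,H)\in\mathcal K$.

Given $r>0$, there is $\sigma>0$ such that each set
\[
\{z\in\mathcal Q:|\bar b(z)-\alpha-Hz|\le\sigma\},\qquad(\alpha,H)\in\mathcal K,
\]
is covered by $k$ balls of radius $r/2$. Otherwise, take counterexamples with $\sigma_n\to0$ and $(\alpha_n,H_n)$ convergent. These sets eventually lie within $r/2$ of the zeros for the limiting parameters, a contradiction.

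Since $S=m+T^{-1}\eta$ and $|T^{-1}|\le2$ for large $t$, \eqref{eq:resid} gives $\Av[u_{k,r}(S_t)]\le\theta+\omega(\epsilon)/\sigma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:gauge}}
\newP{Step 1, removing the gauge} Let $M_0=\Sigma_0^{-1/2}$ and
\[
\dot M=-M\big(G+\epsilon[b(S),e]\Sigma^{-1}\big).
\]
By~\eqref{eq:G} and~\eqref{eq:moments}, $M\Sigma M^T$ is constant and equal to $I$. So $M\Sigma^{1/2}$ is orthogonal, and the processes $\tilde B^j=\int M\Sigma^{1/2}\ud B^j$ are independent standard Wiener processes. The ensemble $\xi=Me\in\MM_I$ satisfies
\begin{equation}\label{eq:xi}
\ud\xi^i=\epsilon u^i\ud t-\frac\gamma2\Big(1-\frac{d+1}N\Big)\xi^i\ud t+\sqrt\gamma\sum_j\Xi_{ij}\ud\tilde B^j,
\end{equation}
where $u^i=M\big(b(S^i)-\hat b-[b(S),\xi]\xi^i\big)$ and $\hat b=\hat a/\epsilon$. For large $t$, the quantities $|M|$, $|M^{-1}|$ and $\|u\|$ are at most $\kappa$.

Let $\rho_t$ be the empirical measure of $\xi_t$, and put $\mathcal D_t=W_1(\rho_t,\nu)$. By Lemma~\ref{lem:weak}, for large $t$,
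\begin{equation}\label{eq:compare}
\kappa^{-1}\E\mathcal D_t-\kappa\epsilon\le\E W_1(\pi^N_t,\pi_t)\le\kappa\,\E\mathcal D_t+\kappa\epsilon .
\end{equation}

\newP{Step 2, upper bound} One always has $\mathcal D_t\le2\sqrt d$, which settles the case $\gamma\le\epsilon$. For $\gamma>\epsilon$, let $\ud\zeta^i=-\frac\gamma2\zeta^i\ud t+\sqrt\gamma\ud\tilde B^i$, started from new independent samples of $\nu$. At each time the $\zeta^i$ are independent with law $\nu$. The projection $I-\Xi$ has rank $d+1$, so~\eqref{eq:xi} gives, for large $t$,
\[
\frac{\ud}{\ud t}\E\|\xi-\zeta\|^2\le-\gamma\E\|\xi-\zeta\|^2+\kappa\Big(\epsilon+\frac\gamma N\Big)\E\|\xi-\zeta\|+\frac{\gamma d(d+1)}N .
\]
Hence $\limsup_t\E\mathcal D_t\le\kappa(\epsilon/\gamma+N^{-1/2})+w_N$. Testing $W_1$ with a linear function shows that $N^{-1/2}\le\kappa w_N$. The upper bound follows from~\eqref{eq:compare}.

\newP{Step 3, a test function} Let $v(z)=\Sb^{-1/2}\bar b(\Sb^{1/2}z)$, and let $j(r)$ be the mean of $z\cdot v(z)$ over the sphere $|z|=r$. Then $|j(r)|\le\kappa r$. Since $\Gamma+\Sb=P$,
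\[
\int j(|z|)\ud\nu=\int\dv v\ud\nu=\int\dv b\ \ud\NN(0,P)\ne0 .
\]
So $j$ is not a multiple of $r^2$. There is therefore $\phi\in C_c^\infty(0,\infty)$ with
\[
\int\phi(|z|)|z|^2\ud\nu=0,\qquad\int\phi(|z|)j(|z|)\ud\nu=1 .
\]
Let $f$ be a radial function with $\nabla f(z)=\phi(|z|)z$. It is bounded. By symmetry, $\int\nabla f\ud\nu=0$ and $\int z\nabla f^T\ud\nu=0$. Define
\[
g(y,\Sigma)=\int\nabla f(z)\cdot\Sigma^{-1/2}b(y+\Sigma^{1/2}z)\,\nu(\mathrm dz).
\]
For $\Sigma$ near $\Sb$, this function is bounded and Lipschitz. Moreover $\E g(\hat X^0_t,\Sb)\to1$.

\newP{Step 4, lower bound} Write $\langle\nabla f(\xi),u\rangle$ as an integral against $\rho_t$, holding $m$, $M$, $\hat b$ and $[b(S),\xi]$ fixed. The integrand is $\kappa$-Lipschitz, so replacing $\rho_t$ by $\nu$ costs at most $\kappa\mathcal D_t$. The terms that contain $\hat b$ and $[b(S),\xi]$ then vanish by Step~3. The remaining term equals $g(m,\Sigma)$, because $f$ is radial and $M\Sigma^{1/2}$ is orthogonal.

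In It\^o's formula for $\int f\ud\rho_t$, the drift that is proportional to $\gamma$ equals
\[
\frac\gamma{2N}\sum_i\Big(\Xi_{ii}\tr D^2f(\xi^i)-\Big(1-\frac{d+1}N\Big)\xi^i\cdot\nabla f(\xi^i)\Big).
\]
Since $\Xi_{ii}=1-(1+|\xi^i|^2)/N$ and $\int(\tr D^2f-z\cdot\nabla f)\ud\nu=0$, this is $O(\gamma(\mathcal D_t+1/N))$. Also $\mathcal D_t\ge1/(4N)$, because $N$ balls of radius $1/(2N)$ have $\nu$-mass less than $1/2$. With Lemma~\ref{lem:weak}, it follows that for large $t$,
\[
\frac{\ud}{\ud t}\E\int f\ud\rho_t\ge\epsilon\,\E g(\hat X^0_t,\Sb)-\kappa\epsilon^2-\kappa(\epsilon+\gamma)\E\mathcal D_t .
\]
The left side has time average zero, since $f$ is bounded. Hence $\Av[\mathcal D_t]\ge\kappa^{-1}\epsilon/(\epsilon+\gamma)$. Insert this into~\eqref{eq:compare}. The term $\kappa\epsilon$ is absorbed when $\epsilon_0$ is small, because $\epsilon+\gamma\le2\epsilon_0$. \qed

\end{document}
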